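\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\def\p{{\boldsymbol p}}
\def\X{{\boldsymbol X}}
\def\W{{\boldsymbol W}}
\def\fh{{\hat f}}
\def\ph{{\hat p}}
\def\ep{\varepsilon}
\def\ka{\kappa}
\def\si{\sigma}
\def\nb{{\bar n}}
\def\bb{{\bar b}}
\def\Db{{\bar D}}
\def\db{{\bar d}}
\def\Rc{{\mathcal R}}
\def\Bc{{\mathcal B}}
\def\LK{L^{\rm KL}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ \ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{Minimax Prediction of Multinomial Tables from Negative Multinomial Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many ordinary observations a negative multinomial sample is worth, in the worst case, for predicting multinomial tables under the Kullback-Leibler divergence. Suppose that sampling stops at the $r$th occurrence of one category, that there are $m$ other categories, and that the tables involve $l$ future draws. Put $\ep=\sqrt{m/r}$ and $\ka=1+1/\sqrt6$. First, we show that for small $\ep$ the minimax risk over the whole parameter space is $(m/2)\log(1+l/r)-\{ml/(r+l)\}(\ka\ep-\eta)$, where $\eta$ is positive and of exact order $\ep^{\ka}$. The bounds are uniform in $m$ and $l$, and they add over unbalanced populations shared by overlapping tables. Second, we deduce that the sample is worth $r+\{2\ka+o(1)\}\sqrt{mr}$ ordinary observations, whatever the tables are. Third, we give a prior and a predictive mass which attain the lower and upper bounds. Both add about $\sqrt{mr}$ pseudo-observations to the stopping category. Finally, Dirichlet and hierarchical shrinkage priors with fixed hyperparameters are shown to miss even the leading term.
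\end{abstract}

\section{Introduction}
\label{sec:intro}
Minimax prediction of categorical variables under the Kullback-Leibler divergence has been studied mainly for samples of a fixed size $n$. With $m+1$ categories and one future draw, Krichevskiy (1998) showed that no rule adding a constant to every count has maximum risk asymptotic to $m/(2n)$. Braess, Forster, Sauer, and Simon (2002) gave a finite sample lower bound of this size, and Braess and Sauer (2004) attained it asymptotically by treating the counts $0$ and $1$ separately. Komaki (2012) found that the symmetric Dirichlet prior with parameter $1+1/\sqrt6$ is minimax to the order $n^{-2}$ on subsets which approach the boundary of the simplex slowly enough. For Poisson prediction, Li (2023) bounded the minimax risk within a factor of $1.04$. For inverse binomial sampling, Mendo (2010) considered minimax point estimation under normalized linear-linear and inverse-linear losses.

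Following the work of Hamura and Kubokawa (2020) on estimation, Hamura (2020) introduced the problem of predicting overlapping multinomial tables from unbalanced negative multinomial samples. That paper shows that the Jeffreys prior can be improved upon by a hierarchical prior which shrinks toward the stopping categories. It does not consider the maximum risk, and we know of no minimax result for the problem.

The problem has a feature which is absent from the fixed size theory. The size of the future sample is fixed, while the size of the current sample depends on the parameter. If sampling stops at the $r$th occurrence of a category of probability $p_0$, the expected sample size is $r/p_0$, which can be arbitrarily close to $r$. It is natural to ask whether such a sample is any better, in the worst case, than an ordinary sample of size $r$. We show that it is better by an unbounded number of observations, and we find this number asymptotically.

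In Section \ref{sec:risk}, we give the first two terms of the minimax risk and the exact order of the third. No part of the parameter space is excluded, and the result is uniform in the numbers of categories and in the number, sizes, and overlaps of the tables. The relative size of the second term is $\sqrt{m/r}$, whereas for samples of fixed size it is at most of order $m/n$. Komaki's constant $1+1/\sqrt6$ appears as the coefficient of the second term and again as the exponent of the third.

In Section \ref{sec:shrink}, we present the prior and the predictive mass which give the two bounds. They shrink in the same direction as the prior of Hamura (2020), but by an amount which grows with $r$. We also show that the hierarchical priors with fixed hyperparameters are not asymptotically minimax. Section \ref{sec:disc} discusses the limits of the results. All proofs are in the Appendix.

\section{The Minimax Risk}
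\label{sec:risk}
We use the model of Section 3 of Hamura (2020). For $\nu=1,\dots,N$, let $m_\nu\in\mathbb N$ and $r_\nu>0$ be known, and let $\p_\nu=(p_{i,\nu})_{i=0}^{m_\nu}$ be an unknown probability vector with positive elements. Write $\p=(\p_1,\dots,\p_N)$. We observe $\X=(\X_1,\dots,\X_N)$, where the vectors $\X_\nu=(X_{i,\nu})_{i=1}^{m_\nu}$ are independent with negative multinomial mass functions
\begin{align*}
\frac{\Gamma(r_\nu+\sum_{i=1}^{m_\nu}x_{i,\nu})}{\Gamma(r_\nu)\prod_{i=1}^{m_\nu}x_{i,\nu}!}\,p_{0,\nu}^{r_\nu}\prod_{i=1}^{m_\nu}p_{i,\nu}^{x_{i,\nu}}.
\end{align*}
We call $0$ the stopping category.

For $\lambda=1,\dots,L$, let $S(\lambda)$ be a nonempty subset of $\{1,\dots,N\}$. Let $\W^{(\lambda)}$ be a multinomial table with $l^{(\lambda)}\in\mathbb N$ units, in which the cell $(i_\nu)_{\nu\in S(\lambda)}$ has probability $\prod_{\nu\in S(\lambda)}p_{i_\nu,\nu}$. The tables are independent of each other and of $\X$. The number of future draws from population $\nu$ is
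\begin{align*}
l_\nu=\sum_{\lambda:\,\nu\in S(\lambda)}l^{(\lambda)},
\end{align*}
and we assume that $l_\nu\ge1$ for all $\nu$. Let $f(\cdot\,|\p)$ be the mass function of $\W=(\W^{(1)},\dots,\W^{(L)})$. The risk of a predictive mass $\fh(\cdot\,;\X)$ and the minimax risk are
\begin{align*}
R(\p,\fh)=E\Big[\log\frac{f(\W|\p)}{\fh(\W;\X)}\Big],\qquad \Rc=\inf_{\fh}\sup_{\p}R(\p,\fh).
\end{align*}

Throughout the paper,
\begin{align*}
\si=\frac1{\sqrt6},\qquad \ka=1+\si,\qquad \ep_\nu=\sqrt{\frac{m_\nu}{r_\nu}}.
\end{align*}
A constant is called absolute if it depends on nothing in the model. For $c>0$, let
\begin{align*}
\Bc(c)=\sum_{\nu=1}^N\Big\{\frac{m_\nu}2\log\Big(1+\frac{l_\nu}{r_\nu}\Big)-\frac{m_\nu l_\nu}{r_\nu+l_\nu}\big(\ka\ep_\nu-c\,\ep_\nu^{\ka}\big)\Big\}.
\end{align*}

\begin{thm}
\label{thm:main}
There are absolute constants $\ep_0,c_1,c_2>0$ such that, if $\ep_\nu\le\ep_0$ for all $\nu=1,\dots,N$, then
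\begin{align*}
\Bc(c_1)\le\Rc\le\Bc(c_2).
\end{align*}
\end{thm}

No relation among the populations is required, and the ratios $l_\nu/r_\nu$ are arbitrary. For one population and one future draw, the theorem says that
\begin{align*}
\Rc-\frac m{2r}+\Big(1+\frac1{\sqrt6}\Big)\Big(\frac mr\Big)^{3/2}\ \asymp\ \Big(\frac mr\Big)^{3/2+1/(2\sqrt6)}\qquad\text{as }m/r\to0.
\end{align*}

We next compare the two ways of sampling. Let $\Rc^{\rm M}(n_1,\dots,n_N)$ be the minimax risk for predicting the same tables when each $\X_\nu$ is replaced by a multinomial sample of fixed size $n_\nu\in\mathbb N$ from $\p_\nu$.

\begin{cor}
\label{cor:worth}
There are absolute constants $\ep_0,c_3>0$ such that the following hold if $\ep_\nu\le\ep_0$ for all $\nu$.
\begin{enumerate}
\item[{\rm(i)}] If $n_\nu\ge r_\nu+2\ka\sqrt{m_\nu r_\nu}$ for all $\nu$, then $\Rc^{\rm M}(n_1,\dots,n_N)<\Rc$.
\item[{\rm(ii)}] If $n_\nu\le r_\nu+(2\ka-c_3\ep_\nu^{\si})\sqrt{m_\nu r_\nu}$ for all $\nu$, then $\Rc^{\rm M}(n_1,\dots,n_N)>\Rc$.
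\end{enumerate}
\end{cor}

Thus a negative multinomial sample is asymptotically worth $r+(2+\sqrt{2/3})\sqrt{mr}$ ordinary observations. This rate of exchange does not depend on the tables.

\section{Shrinkage toward the Stopping Categories}
\label{sec:shrink}
We begin with an informal explanation of the scale $\sqrt{m/r}$. The sample is smallest when $p_0$ is near $1$, but a prior concentrated very near that vertex is itself informative. If a prior puts $1-p_0$ on the scale $q$, the extra observations reduce the risk by a fraction of order $q$, and the prior information reduces it by a fraction of order $m/(rq)$. The sum is smallest when $q$ is of order $\sqrt{m/r}$. Pseudo-counts of square root order also occur in the minimax binomial estimator of Hodges and Lehmann (1950). For the second-order minimax theory of bounded normal and Poisson means, see Levit (1980) and Johnstone and MacGibbon (1992).

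For a prior $\pi$, let $\fh^{(\pi)}(\cdot\,;\X)=E_\pi[f(\cdot\,|\p)|\X]$. If $\pi$ is proper, this predictive mass minimizes the average risk (Aitchison (1975)). The lower bound comes from the proper Dirichlet prior
\begin{align}
\pi^*(\p)\propto\prod_{\nu=1}^N\Big(p_{0,\nu}^{\sqrt{m_\nu r_\nu}-1}\prod_{i=1}^{m_\nu}p_{i,\nu}^{\ka-1}\Big).\label{eq:lfp}
\end{align}

\begin{thm}
\label{thm:lower}
There are absolute constants $\ep_0,c_1>0$ such that, if $\ep_\nu\le\ep_0$ for all $\nu$, then
\begin{align*}
\int R(\p,\fh^{(\pi^*)})\,\pi^*(\p)\,d\p\ge\Bc(c_1).
\end{align*}
\end{thm}

The predictive mass $\fh^{(\pi^*)}$ adds $\ka$ to every count outside the stopping categories, which is too much for very rare categories. Following the idea of Braess and Sauer (2004), we let the added amount depend on the count. For our purpose it has to approach $\ka$ at the right polynomial rate.

For small $\tau>0$, let $k_\tau=\lfloor1/(100\tau)\rfloor$. Set $g_2=\si+1/3$,
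\begin{align}
g_k=(1-h_k)g_{k-1},\qquad h_k=\frac{\si-g_{k-1}/2}k-\frac1{25k^{3/2}}-\tau\qquad\text{for }3\le k\le k_\tau,\label{eq:rec}
\end{align}
and $g_k=g_{k_\tau}$ for $k>k_\tau$. Define
\begin{align*}
b_\tau(0)=0.49,\qquad b_\tau(1)=1,\qquad b_\tau(k)=\ka-g_k\quad\text{for }k\ge2.
\end{align*}

Given $\X$, generate $l_\nu$ draws from each population one at a time, independently across populations. If $Y_{i,\nu}$ of the earlier draws from population $\nu$ fell in category $i$, the next one falls in category $i$ with probability proportional to
\begin{align}
d_{i,\nu}=\begin{cases}r_\nu+Y_{0,\nu}+\{m_\nu r_\nu(1-\sqrt{\ep_\nu})\}^{1/2},&\text{if }i=0,\\ X_{i,\nu}+Y_{i,\nu}+b_{2\ep_\nu}(X_{i,\nu}+Y_{i,\nu}),&\text{if }i\ge1.\end{cases}\label{eq:rule}
\end{align}
Assign the draws to the units of the tables in any fixed order, and let $\fh^{\rm S}(\cdot\,;\X)$ be the mass function of the resulting tables.

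\begin{thm}
\label{thm:upper}
There are absolute constants $\ep_0,c_2>0$ such that, if $\ep_\nu\le\ep_0$ for all $\nu$, then $R(\p,\fh^{\rm S})\le\Bc(c_2)$ for all $\p$.
\end{thm}

Theorem \ref{thm:main} follows from Theorems \ref{thm:lower} and \ref{thm:upper}. Neither (\ref{eq:lfp}) nor (\ref{eq:rule}) involves the tables, so one prior and one sequential rule serve for all designs.

Finally, consider the priors of Hamura (2020),
\begin{align}
\pi(\p)=\int_0^\infty u^{\alpha-1}e^{-\beta u}\prod_{\nu=1}^N\Big(p_{0,\nu}^{\gamma_\nu u+a_{0,\nu}-1}\prod_{i=1}^{m_\nu}p_{i,\nu}^{a_{i,\nu}-1}\Big)du,\label{eq:hb}
\end{align}
where $\alpha,\beta>0$, $a_{0,\nu}\in\mathbb R$, and $a_{i,\nu}>0$ for $i\ge1$. We allow $\gamma_\nu\ge0$, so that the Jeffreys prior and all other Dirichlet priors are included. The obstruction found by Krichevskiy (1998) carries over to them.

\begin{prp}
\label{prp:hb}
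Fix $m_1,\dots,m_N$, the design of the tables, and the hyperparameters in (\ref{eq:hb}). Then
\begin{align*}
\liminf_{\min_\nu r_\nu\to\infty}\ \frac{\sup_{\p}R(\p,\fh^{(\pi)})}{\Rc}>1.
\end{align*}
\end{prp}

\section{Discussion}
\label{sec:disc}
Shrinkage toward the stopping categories was proposed as a way to dominate the Jeffreys prior. Our results show that the minimax criterion leads in the same direction, and that about $\sqrt{mr}$ pseudo-observations achieve the optimal second term. In the lower bound, the third term comes from categories which have not yet been observed. Under (\ref{eq:lfp}), a given category is missing from $\X$ with probability of order $\ep^\ka$.

Theorem \ref{thm:main} gives the sign and the order of the third term, but not its coefficient. We have not optimized the constants. The sequence $b_\tau$ increases slowly, so the guarantee for $\fh^{\rm S}$ applies only when the ratios $r_\nu/m_\nu$ are very large, and we make no claim about its performance in small samples. The case where $m_\nu$ is comparable to $r_\nu$ or larger is not covered.

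\section{Appendix}
\label{sec:app}
The letters $C$ and $c$ denote positive absolute constants which may change from line to line, and $\ep_0$ is taken sufficiently small. We write
\begin{align*}
\LK(d,\mu)=d-\mu-\mu\log\frac d\mu\ge0,\qquad K(p,\ph)=\sum_{i=0}^mp_i\log\frac{p_i}{\ph_i}=\sum_{i=0}^m\LK(\ph_i,p_i)
\end{align*}
for $d,\mu>0$ and probability vectors $p,\ph$. The digamma function satisfies the standard bounds
\begin{align}
0<\psi(x)-\log x+\frac1{2x}+\frac1{12x^2}<\frac1{120x^4},\qquad\psi(x)<\log x-\frac1{2x}\qquad(x>0).\label{eq:psi}
\end{align}
With $\omega=l/\{r(r+l)\}$ and sums over $\rho=r,r+1,\dots,r+l-1$, comparison with integrals and with $\sum1/\{\rho(\rho+1)\}=\omega$ gives
\begin{align}
0\le\sum\frac1\rho-\log\Big(1+\frac lr\Big)\le\omega,\qquad\omega\le\sum\frac1{\rho^2}\le\Big(1+\frac1r\Big)\omega,\qquad\sum\frac1{\rho^{1+\ka}}\ge\frac{r^{1-\ka}\omega}\ka.\label{eq:sums}
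\end{align}

\subsection{Lemmas}
Each unit of table $\lambda$ consists of independent draws from $\p_\nu$, $\nu\in S(\lambda)$. Hence $\W$ is a function of $\sum_\nu l_\nu$ independent draws, of which $l_\nu$ come from $\p_\nu$. Fix an order of the draws. A sequential rule assigns to each draw a probability vector $\ph$ depending on $\X$ and the earlier draws, and so induces a predictive mass for $\W$.

\begin{lem}
\label{lem:chain}
The risk of the induced predictive mass is at most the sum over all draws of $E[K(\p_\nu,\ph)]$, where $\nu$ is the population of the draw. If every $\ph$ is the posterior mean of $\p_\nu$ under a prior $\pi$, the induced mass is $\fh^{(\pi)}$ and equality holds.
\end{lem}

\pf{Proof} By the chain rule, the sum is the risk for predicting the whole sequence of draws. Passing to a function of the sequence does not increase the divergence. In the Bayesian case, the probability of a sequence and that of its tables differ by a factor free of $\p$. This factor cancels in the ratio of the true mass to the predictive mass.\epf

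In the next two lemmas, $b=b_\tau$, $\bb=\ka-g_{k_\tau}$, $\phi(k)=\bb-b(k)$, and $H=\tau^{\si-1}$.

\begin{lem}
\label{lem:po}
There is an absolute constant $\tau_0>0$ such that the following hold for $0<\tau\le\tau_0$.
\begin{enumerate}
\item[{\rm(i)}] $\max\{1,\ka-C\tau^\si\}\le\bb\le\ka$ and $0\le\phi\le1$.
\item[{\rm(ii)}] $|b(k+1)-b(k)|\le CH(k+1)^{-2}$ for all $k\ge0$.
\item[{\rm(iii)}] If $Z\sim{\rm Po}(\mu)$ with $\mu>0$, then $E[\LK(Z+b(Z),\mu)+\tau\phi(Z)]\le1/2$.
\end{enumerate}
\end{lem}

\pf{Proof} Take $\tau_0\le0.003$. We have $\si-g_2/2>0.0374$, and for $3\le k\le k_\tau$ we have $1/(25\sqrt k)<0.0231$ and $k\tau\le0.01$. By induction, $g_k$ is positive and nonincreasing, and
\begin{align*}
0.004/k\le h_k\le\si/k\qquad(3\le k\le k_\tau).
\end{align*}
Since $1-\si/k\ge(1-1/k)^\si$, $\si<1/2$, and $\sqrt2g_2>1$, the right inequality gives
\begin{align}
g_k\ge g_2(2/k)^\si\ge k^{-1/2}\qquad(k\ge2).\label{eq:glow}
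\end{align}
The left inequality gives $g_k\le Ck^{-0.004}$ for $k\le k_\tau$. Therefore
\begin{align*}
\sum_{k=3}^{k_\tau}\Big(\frac\si k-h_k\Big)=\sum_{k=3}^{k_\tau}\Big(\frac{g_{k-1}}{2k}+\frac1{25k^{3/2}}+\tau\Big)\le C,
\end{align*}
which improves the bound to $g_k\le Ck^{-\si}$ for $k\le k_\tau$. This proves (i) when $\tau_0$ is small enough. It also shows that $|b(k)-b(k-1)|\le Ck^{-1-\si}\le CHk^{-2}$ for $1\le k\le k_\tau$. The later differences vanish, so (ii) follows.

For (iii), let $E_1(\mu)=\int_\mu^\infty t^{-1}e^{-t}dt$. Then $E[\psi(Z+1)]=\log\mu+E_1(\mu)$, because both sides have derivative $(1-e^{-\mu})/\mu$ and tend to $\psi(1)$ as $\mu\to0$. The Poisson identity $\mu E[\varphi(Z)]=E[Z\varphi(Z-1)]$ now gives
\begin{align}
E[\LK(Z+b(Z),\mu)]=E[u(Z)]-\mu E_1(\mu),\label{eq:unb}
\end{align}
where $u(0)=b(0)$ and
\begin{align*}
u(k)=b(k)+k\big[\psi(k)-\log\{k-1+b(k-1)\}\big]\qquad(k\ge1).
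\end{align*}
By Jensen's inequality and $(2\mu-3)^2\ge0$,
\begin{align*}
e^\mu E_1(\mu)=\int_0^\infty\frac{e^{-t}}{\mu+t}dt\ge\frac1{\mu+1}\ge\frac{16-4\mu}{25}.
\end{align*}
Thus $\mu E_1(\mu)\ge0.64P(Z=1)-0.32P(Z=2)$. The three numbers
\begin{align*}
u(0)=0.49,\qquad u(1)-0.64=0.4961\ldots,\qquad u(2)+0.32=0.4459\ldots
\end{align*}
are less than $1/2-\tau$. It remains to show that $u(k)+\tau\phi(k)\le1/2$ for $k\ge3$.

Fix $k\ge3$ and put $v=b(k-1)-1=\si-g_{k-1}$, so that $|v|\le\si$. We use (\ref{eq:psi}) and the inequality $-\log(1+x)\le-x+x^2/2+|x|^3/2$, valid for $|x|\le1/3$, at $x=v/k$. Since $\si^2/2=1/12$, we obtain
\begin{align*}
u(k)-\frac12&\le b(k)-b(k-1)+\frac{v^2-\si^2}{2k}+\frac{\si^3}{2k^2}+\frac1{120k^3}\\
&\le g_{k-1}-g_k-\frac{g_{k-1}(\si-g_{k-1}/2)}k+\frac1{25k^2}.
\end{align*}
If $k\le k_\tau$, then by (\ref{eq:rec}) and (\ref{eq:glow}) the last expression is at most $-\tau g_{k-1}\le-\tau\phi(k)$. If $k>k_\tau$, it is at most $-0.037k^{-3/2}+0.04k^{-2}<0$, while $\phi(k)=0$.\epf

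\begin{lem}
\label{lem:mix}
Let $0<\tau\le\tau_0$, $0<p<1$, $t\ge0$, and $j\in\{0,1,\dots\}$, with $n=t+j>0$. If $Z$ is the sum of independent ${\rm Po}(tp)$ and ${\rm Bin}(j,p)$ variables, then
\begin{align*}
E[\LK(Z+b(Z),np)+\tau\phi(Z)]\le\frac12-\frac{jp}{2n}+\frac{CH}n.
\end{align*}
\end{lem}

\pf{Proof} Let $\mu=np$ and $G(z)=\LK(z+b(z),\mu)+\tau\phi(z)$, and let $\Delta$ be the forward difference. By Lemma \ref{lem:po}(ii), replacing $b(z+i)$ by $b(z)$ in $\log\{z+i+b(z+i)\}$, $i=1,2$, changes it by at most $CH(z+1)^{-3}$. For a constant $0<a\le2$, we have $-\Delta^2\log(z+a)\ge(z+3)^{-2}$. Hence
\begin{align}
\Delta^2G(z)\ge\frac\mu{(z+3)^2}-\frac{CH}{(z+1)^2}-\frac{CH\mu}{(z+1)^3}.\label{eq:d2}
\end{align}

Following Lindeberg's method, we replace the $j$ Bernoulli summands of $Z$ by Poisson variables one at a time. Let $I\sim{\rm Bin}(1,p)$ and $Q\sim{\rm Po}(p)$. The formula
\begin{align*}
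G(z+k)=G(z)+k\Delta G(z)+\sum_{i\ge0}(k-i-1)_+\Delta^2G(z+i)
\end{align*}
shows that $E[G(z+Q)]-E[G(z+I)]=(p^2/2)E[\Delta^2G(z+J)]$. Here $J$ has the probability mass function $2p^{-2}E[(Q-i-1)_+]$, $i\ge0$, whose mean is $p/3$. Thus each replacement increases the expectation of $G$ by $(p^2/2)E[\Delta^2G(V+J)]$, where $V$ is the sum of the other summands, is independent of $J$, and has mean $\mu-p$.

For $0\le x\le1$, we have $E[x^V]\le e^{-(\mu-p)(1-x)}\le e\cdot e^{-\mu(1-x)}$. So for $k=2,3$,
\begin{align*}
E[(V+J+1)^{-k}]\le k\int_0^1(1-x)^{k-1}E[x^V]\,dx\le C\mu^{-k}.
\end{align*}
By (\ref{eq:d2}) and Jensen's inequality,
\begin{align*}
\mu^2E[\Delta^2G(V+J)]\ge\frac{\mu^3}{(\mu+3)^2}-CH\ge\mu-CH.
\end{align*}
After all the replacements the variable is ${\rm Po}(\mu)$. Lemma \ref{lem:po}(iii) therefore gives $E[G(Z)]\le1/2-j(\mu-CH)/(2n^2)$, which implies the result.\epf

\begin{lem}
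\label{lem:bin}
Let $a\ge1$, $Y\sim{\rm Bin}(j,p)$, $d=a+Y$, and $\db=E[d]$. Then
\begin{align*}
-E\Big[\log\frac d\db\Big]\le\frac{jp(1-p)}{2\db^2}+\frac C{\db^2}.
\end{align*}
\end{lem}

\pf{Proof} Put $x=d/\db-1$, so that $1+x\ge1/\db$. Considering $x\ge-1/2$ and $x<-1/2$ separately, we find
\begin{align*}
-\log(1+x)+x-\frac{x^2}2+\frac{x^3}3=\int_0^x\frac{t^3}{1+t}dt\le\frac{x^4}2+\db x^6.
\end{align*}
The cumulants of $Y$ up to order $6$ are at most $Cjp\le C\db$ in absolute value. Hence $|E[x^3]|$, $E[x^4]$, and $\db E[x^6]$ are all at most $C\db^{-2}$.\epf

\begin{lem}
\label{lem:dir}
Let $p$ have the Dirichlet distribution with parameters $\alpha_0,\dots,\alpha_m$, and let $D=\sum_{i=0}^m\alpha_i$ and $\ph_i=\alpha_i/D$. Then
\begin{align*}
E[K(p,\ph)]\ge\frac m{2D}-\frac1{12D^2}\sum_{i=0}^m\frac1{\ph_i}.
\end{align*}
\end{lem}

\pf{Proof} We have $E[p_i\log p_i]=\ph_i\{\psi(\alpha_i+1)-\psi(D+1)\}$. So the left side equals $\{\sum_i\chi(\alpha_i)-\chi(D)\}/D$, where $\chi(x)=x\{\psi(x+1)-\log x\}$. By (\ref{eq:psi}), $1/2-1/(12x)<\chi(x)<1/2$.\epf

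\subsection{Proofs}
In the first two proofs, Lemma \ref{lem:chain} and independence allow us to treat one population at a time, and we drop the index $\nu$. We consider the draw which follows $j$ earlier draws with counts $Y_0,\dots,Y_m$. Put
\begin{align*}
\rho=r+j,\qquad Z_i=X_i+Y_i\ \ (i\ge1),\qquad X_\cdot=\sum_{i=1}^mX_i,\qquad q=1-p_0,\qquad\theta=q/p_0.
\end{align*}
Note that $\sqrt{mr}=\ep r=m/\ep\ge1/\ep$ and $1/r\le\ep^2$.

\pf{Proof of Theorem \ref{thm:lower}} Expectations in this proof include integration with respect to $\pi^*$. Let $a=\sqrt{mr}$. The posterior is Dirichlet with parameters $\alpha_0=a+r+Y_0$ and $\alpha_i=\ka+Z_i$, $i\ge1$, whose sum is $D=\rho+X_\cdot+a+m\ka\ge\rho$. Let $\ph$ be its mean. By Lemma \ref{lem:dir} and the inequality $1/D\ge1/\rho-(D-\rho)/\rho^2$,
\begin{align}
E[K(p,\ph)]\ge\frac m{2\rho}-\frac m{2\rho^2}E[D-\rho]-\frac1{12\rho^2}\sum_{i=0}^mE\Big[\frac1{\ph_i}\Big].\label{eq:l1}
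\end{align}
Since $E[X_\cdot]=rE[\theta]=rm\ka/(a-1)$, we have
\begin{align}
E[D-\rho]=a+m\ka+\frac{\ka a^2}{a-1}\le a(1+\ka+C\ep).\label{eq:l2}
\end{align}

The posterior mean of $1/p_i$ exceeds $1/\ph_i$ by
\begin{align*}
\frac{D-1}{\alpha_i-1}-\frac D{\alpha_i}=\frac{D-\alpha_i}{\alpha_i(\alpha_i-1)}.
\end{align*}
This is always positive, and it is at least $\rho/(\ka\si)$ if $i\ge1$ and $Z_i=0$. Under the prior,
\begin{align*}
\sum_{i=0}^mE\Big[\frac1{p_i}\Big]=(a+m\ka-1)\Big(\frac m\si+\frac1{a-1}\Big)\le ma\Big(\frac1\si+C\ep\Big).
\end{align*}
It follows that
\begin{align}
\sum_{i=0}^mE\Big[\frac1{\ph_i}\Big]\le ma\Big(\frac1\si+C\ep\Big)-\frac{m\rho}{\ka\si}P(Z_1=0).\label{eq:l3}
\end{align}

The variable $U=p_0/(p_0+p_1)$ has the beta distribution with parameters $a$ and $\ka$, and $1-p_1\ge U$. Also $x^\ka\le\Gamma(x+\ka)/\Gamma(x)\le(x+\ka)^\ka$ for $x>0$, by convexity of $\log\Gamma$ and (\ref{eq:psi}). Therefore
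\begin{align}
P(Z_1=0)=E[U^r(1-p_1)^j]\ge E[U^\rho]=\frac{\Gamma(a+\ka)\Gamma(a+\rho)}{\Gamma(a)\Gamma(a+\rho+\ka)}\ge\Big(\frac a{2\rho}\Big)^\ka.\label{eq:l4}
\end{align}
Because $(1+\ka)/2+1/(12\si)=\ka$, the inequalities (\ref{eq:l1})--(\ref{eq:l4}) give
\begin{align*}
E[K(p,\ph)]\ge\frac m{2\rho}-\frac{ma}{\rho^2}(\ka+C\ep)+c\,\frac{ma^\ka}{\rho^{1+\ka}}.
\end{align*}
By (\ref{eq:sums}), the sum over $j=0,\dots,l-1$ is at least
\begin{align*}
\frac m2\log\Big(1+\frac lr\Big)-\frac{ml}{r+l}\big(\ka\ep+C\ep^2-c\ep^\ka\big).
\end{align*}
Since $\ka<2$, the term $C\ep^2$ is at most half of $c\ep^\ka$ for $\ep\le\ep_0$. This completes the proof.\epf

\pf{Proof of Theorem \ref{thm:upper}} Fix $p$. Let $\tau=2\ep$, and let $b$, $\bb$, $\phi$, and $H$ be as in Lemma \ref{lem:po}. Put
\begin{align*}
A=\{mr(1-\sqrt\ep)\}^{1/2},\qquad B=A+m\bb,\qquad D=\rho+X_\cdot+B.
\end{align*}
Then $B+1\le(\ep+3\ep^2)r\le\tau r$. The weights in (\ref{eq:rule}) are $d_0=r+A+Y_0$ and $d_i=Z_i+b(Z_i)$, and their sum is $D-\sum_{i\ge1}\phi(Z_i)$. By concavity of the logarithm,
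\begin{align}
K(p,\ph)\le\log D-\sum_{i=1}^m\frac{\phi(Z_i)}D+\sum_{i=0}^mp_i\log\frac{p_i}{d_i}.\label{eq:u1}
\end{align}

We use the gamma mixture representation of $\X$. Let $T$ have the gamma distribution with shape $r$ and rate $p_0$, and given $T$ let the $X_i$ be independent ${\rm Po}(p_iT)$ variables. Write
\begin{align*}
n=T+j,\qquad\nb=E[n]=\rho+r\theta,\qquad w=r\theta/\nb^2.
\end{align*}
We shall use repeatedly that $p_0\nb\ge r$ and $\nb\ge\rho$.

\medskip\noindent{\it Step 1: the categories $i\ge1$.}
Since $E[Z_i|T]=np_i$, Lemma \ref{lem:mix} gives
\begin{align}
p_iE\Big[\log\frac{p_i}{d_i}\Big|T\Big]&=-p_i\log n+\frac1nE[\LK(d_i,np_i)-b(Z_i)|T]\nonumber\\
&\le-p_i\log n+\frac{1/2-\bb}n-\frac{jp_i}{2n^2}+\frac{CH}{n^2}+\frac{1-\tau}nE[\phi(Z_i)|T].\label{eq:u2}
\end{align}
We claim that
\begin{align}
(1-\tau)E[\phi(Z_i)/n]\le E[\phi(Z_i)/D].\label{eq:u3}
\end{align}
To see this, condition on $(X_i,Y_i)$. Then $T$ has shape $r+X_i$ and rate $p_0+p_i$. The conditional mean of $n$ is $n'=j+(r+X_i)/(p_0+p_i)\ge r$, and that of $D$ is $n'+B$. As $1/n$ is a concave function of $1/T$, Jensen's inequality yields
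\begin{align*}
E\Big[\frac1n\Big|X_i,Y_i\Big]\le\Big(j+\frac{r+X_i-1}{p_0+p_i}\Big)^{-1}\le\frac r{(r-1)n'},\qquad E\Big[\frac1D\Big|X_i,Y_i\Big]\ge\frac r{(r+B)n'}.
\end{align*}
Now (\ref{eq:u3}) follows from $\phi\ge0$ and $(r-1)/(r+B)\ge1-\tau$.

We have $E[1/n]\ge1/\nb$ and $\nb^{-2}\le E[n^{-2}]\le C\nb^{-2}$. The last bound holds because $n\ge\nb\min\{1,p_0T/r\}$ and $r\ge3$. Since $\bb>1/2$, (\ref{eq:u1})--(\ref{eq:u3}) imply
\begin{align}
E[K(p,\ph)]\le F+\frac{m(1/2-\bb)}\nb-\frac{jq}{2\nb^2}+\frac{CmH}{\rho^2},\label{eq:u4}
\end{align}
where $F=E[\log D+p_0\log(p_0/d_0)-q\log n]$.

\medskip\noindent{\it Step 2: a bound for $F$.}
Let $\Db=E[D]=\nb+B$ and $\db_0=E[d_0]=p_0\nb+A$. Note that $\nb\le\Db\le(1+2\ep)\nb$. Decompose $F=F_0+F_1+F_2+F_3$, where
\begin{align*}
F_0&=\log\Db+p_0\log\frac{p_0}{\db_0}-q\log\nb,&F_1&=p_0E\Big[\log\frac D\Db\Big],\\
F_2&=qE\Big[\log\frac D\Db-\log\frac n\nb\Big],&F_3&=-p_0E\Big[\log\frac{d_0}{\db_0}\Big].
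\end{align*}
First,
\begin{align}
F_0=\log\frac{\nb+B}{\nb+A}+\int_0^{A/\nb}\Big(\frac1{1+t}-\frac1{1+t/p_0}\Big)dt\le\frac{m\bb}{\nb+A}+\frac{A^2}{2r}w,\label{eq:F0}
\end{align}
because the integrand is at most $\theta t$.

Next, $X_\cdot$ has variance $r\theta/p_0$ and third central moment $r\theta(1+\theta)(1+2\theta)\le2r\theta/p_0^2$. The inequality
\begin{align}
\log(1+x)\le x-x^2/2+x^3/3\qquad(x>-1)\label{eq:log}
\end{align}
therefore gives
\begin{align}
F_1\le-\frac{r\theta}{2\Db^2}+\frac{2r\theta}{3p_0\Db^3}\le-\frac w2+C\ep w.\label{eq:F1}
\end{align}

For $F_2$, let $M=E[D|T]=\rho+B+qT\ge r$. Given $T$, the second and third central moments of $D$ both equal $qT$. By (\ref{eq:log}),
\begin{align}
E\Big[\log\frac DM\Big]\le-\Big(\frac12-\frac1{3r}\Big)E\Big[\frac{qT}{M^2}\Big]\le-\Big(\frac12-\frac1{3r}\Big)\frac{r\theta}{(\Db+\theta)^2}\le-\frac w2+C\ep w.\label{eq:F2a}
\end{align}
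The second step is Jensen's inequality for the size-biased law of $T$, which has shape $r+1$. The third uses $\theta\le\nb/r$.

Now put $\zeta=p_0T/r-1$. Then $M/\Db=1+s\zeta$ and $n/\nb=1+s'\zeta$, where
\begin{align*}
s'=\frac r{p_0\nb}\le1,\qquad s=\frac{r\theta}\Db=\frac{q\nb}\Db s'<s'.
\end{align*}
The function $t\mapsto E[\zeta^2/(1+t\zeta)]$ is convex on $[0,1]$, with values $1/r$ at $0$ and $1/(r-1)$ at $1$. Since $E[\zeta]=0$,
\begin{align*}
E\Big[\log\frac M\Db-\log\frac n\nb\Big]=\int_s^{s'}tE\Big[\frac{\zeta^2}{1+t\zeta}\Big]dt\le\frac{s'^2-s^2}{2(r-1)}.
\end{align*}
Moreover, $1-(s/s')^2\le1-q^2+2B/\nb\le p_0(1+q+2B/r)$ and $qp_0s'^2=rw$. So $q$ times the last display is at most $(1+q)w/2+C\ep w$. Adding $q$ times (\ref{eq:F2a}), we get
\begin{align}
F_2\le\frac w2+C\ep w.\label{eq:F2}
\end{align}

Finally, Lemma \ref{lem:bin} and $\db_0\ge p_0\nb$ give
\begin{align}
F_3\le\frac{jq}{2\nb^2}+\frac{C(1+\theta)}{\nb^2}\le\frac{jq}{2\nb^2}+\frac C{\rho^2}+C\ep w.\label{eq:F3}
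\end{align}

\medskip\noindent{\it Step 3: maximization over $p$.}
Substituting (\ref{eq:F0}), (\ref{eq:F1}), (\ref{eq:F2}), and (\ref{eq:F3}) into (\ref{eq:u4}), we obtain
\begin{align*}
E[K(p,\ph)]\le\frac m{2\nb}+\Big(\frac{A^2}{2r}+C\ep\Big)w-\frac{m\bb A}{\nb(\nb+A)}+\frac{CmH}{\rho^2}.
\end{align*}
The coefficient of $w$ is $m/2-m\sqrt\ep/2+C\ep$, which is at most $m/2$ for $\ep\le\ep_0$. Let $y=r\theta/\nb\in(0,1)$, so that $1/\nb=(1-y)/\rho$ and $w=y/\nb$. Since $A\le\ep\rho$,
\begin{align*}
E[K(p,\ph)]&\le\frac m{2\rho}(1-y^2)-\frac{m\bb A}{\rho^2}(1-\ep-2y)+\frac{CmH}{\rho^2}\\
&\le\frac m{2\rho}-\frac{m\bb A}{\rho^2}(1-\ep)+\frac{2m\bb^2A^2}{\rho^3}+\frac{CmH}{\rho^2},
\end{align*}
where we have maximized a quadratic in $y$. By Lemma \ref{lem:po}(i) and $\si<1/2$, we have $\bb A\ge\sqrt{mr}(\ka-C\ep^\si)$. Also $H\le\ep^{\si-1}\le\ep^\si\sqrt{mr}$. Hence, for every $p$ and every $j$,
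\begin{align*}
E[K(p,\ph)]\le\frac m{2\rho}-\frac{m\sqrt{mr}}{\rho^2}(\ka-C\ep^\si).
\end{align*}
By (\ref{eq:sums}), the sum over $j=0,\dots,l-1$ is at most
\begin{align*}
\frac m2\log\Big(1+\frac lr\Big)-\frac{ml}{r+l}\Big(\ka\ep-C\ep^\ka-\frac1{2r}\Big).
\end{align*}
Since $1/r\le\ep^2\le\ep^\ka$, this completes the proof.\epf

\pf{Proof of Corollary \ref{cor:worth}} We first show that
\begin{align}
\Big|\Rc^{\rm M}(n_1,\dots,n_N)-\sum_{\nu=1}^N\frac{m_\nu}2\log\Big(1+\frac{l_\nu}{n_\nu}\Big)\Big|\le C\sum_{\nu=1}^N\frac{m_\nu^2l_\nu}{n_\nu(n_\nu+l_\nu)}.\label{eq:direct}
\end{align}
Lemma \ref{lem:chain} applies to samples of fixed size as well. Consider one population, with counts $Z_0,\dots,Z_m$ from $\rho=n+j$ draws.

For the upper bound, take $\ph_i$ proportional to $d_i=Z_i+b_{\tau_0}(Z_i)$, $i=0,\dots,m$. The inequality $\log x\le x-1$ and Lemma \ref{lem:mix} with $t=0$ give
\begin{align*}
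E[K(p,\ph)]\le\frac1\rho\sum_{i=0}^mE[\LK(d_i,\rho p_i)]\le\frac m{2\rho}+\frac{Cm}{\rho^2}.
\end{align*}
For the lower bound, take the Dirichlet prior with all parameters equal to $2$. Then (\ref{eq:l1}) holds with $D=\rho+2(m+1)$, and $E[1/\ph_i]\le E[1/p_i]=2m+1$. So the Bayes risk of the draw is at least $m/(2\rho)-3m^2/\rho^2$. Summing both bounds by (\ref{eq:sums}) proves (\ref{eq:direct}).

If $r\le n\le(1+4\ep)r$, then, uniformly in $l$,
\begin{align*}
\log\Big(1+\frac lr\Big)-\log\Big(1+\frac ln\Big)=\int_r^n\frac{l\,dt}{t(t+l)}=\frac l{r+l}\Big\{\frac{n-r}r+O(\ep^2)\Big\}.
\end{align*}
Suppose that every $n_\nu$ is in this range. By (\ref{eq:direct}) and Theorem \ref{thm:main}, there is $c'\in[c_1/2,2c_2]$ such that
\begin{align*}
\Rc^{\rm M}(n_1,\dots,n_N)-\Rc=\sum_{\nu=1}^N\frac{m_\nu l_\nu}{r_\nu+l_\nu}\Big(\ka\ep_\nu-\frac{n_\nu-r_\nu}{2r_\nu}-c'\ep_\nu^\ka\Big).
\end{align*}
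Let $c_3=5c_2$. The smallest integers allowed in (i) and the largest allowed in (ii) lie in the above range. They make every summand negative and positive, respectively. The corollary follows because $\Rc^{\rm M}$ is nonincreasing in each $n_\nu$.\epf

\pf{Proof of Proposition \ref{prp:hb}} For $a>0$ and $Z\sim{\rm Po}(\mu)$, let $\varrho_a(\mu)=E[\LK(Z+a,\mu)]$. We first check that $\sup_\mu\varrho_a(\mu)>1/2$. If $a>1/2$, this follows from $\varrho_a(0+)=a$. If $a\le1/2$, apply (\ref{eq:unb}) with the constant sequence $a$ in place of $b$. Then
\begin{align*}
u(k)=\frac12+\frac{(a-1)^2-\si^2}{2k}+O(k^{-2}),
\end{align*}
so that $\mu\{\varrho_a(\mu)-1/2\}\to\{(a-1)^2-\si^2\}/2>0$ as $\mu\to\infty$.

Choose $\mu_{i,\nu}>0$ and $\delta>0$ such that $\varrho_{a_{i,\nu}}(\mu_{i,\nu})>(1+\delta)/2$ for all $i\ge1$ and all $\nu$, and set $p_{i,\nu}=\mu_{i,\nu}/r_\nu$. As $\min_\nu r_\nu\to\infty$, the $X_{i,\nu}$ converge in law to independent ${\rm Po}(\mu_{i,\nu})$ variables, and all future draws fall in the stopping categories with probability tending to one.

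Consider a draw from population $\nu$. Fix the value of $\X$, and suppose that all earlier draws fell in the stopping categories. The posterior is proper for large $r_1,\dots,r_N$, and the posterior mean of $p_{i,\nu}$, $i\ge1$, is
\begin{align*}
\ph_i=(X_{i,\nu}+a_{i,\nu})\,E\Big[\frac1{r_\nu+\gamma_\nu U+v}\Big].
\end{align*}
Here $v$ does not depend on $r_1,\dots,r_N$, and the density of $U$ is proportional to $u^{\alpha-1}e^{-\beta u}$ times a nonincreasing function of $u$. Thus $U$ is stochastically bounded, and $r_\nu\ph_i\to X_{i,\nu}+a_{i,\nu}$.

Since $r_\nu K(\p_\nu,\ph)\ge\sum_{i\ge1}\LK(r_\nu\ph_i,\mu_{i,\nu})$, Fatou's lemma gives $\liminf r_\nu E[K(\p_\nu,\ph)]>(1+\delta)m_\nu/2$. By Lemma \ref{lem:chain}, eventually
\begin{align*}
R(\p,\fh^{(\pi)})\ge(1+\delta)\sum_{\nu=1}^N\frac{m_\nu l_\nu}{2r_\nu}.
\end{align*}
By Theorem \ref{thm:main}, $\Rc$ is eventually at most the last sum. This completes the proof.\epf

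\end{document}
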